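# A Furstenberg–Kesten Theorem for Multidimensional Linear Discrete Systems with Invertible Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recurrence
$$x_\alpha=\sum_{k=1}^m A_k(\alpha)\,x_{\alpha-e_k},\qquad m\ge2,$$
where the coefficient tuples at different sites are independent and identically distributed. Their law is assumed to have compact support in $GL_n(\mathbb C)^m$. It may be discrete, and neither positivity nor irreducibility is required. We prove that the sensitivity of the state to data $N$ shells earlier has, almost surely, a nonrandom exponential growth rate $\lambda$, and we express $\lambda$ through fractional moments of word sums. Solutions with bounded boundary data almost surely decay exponentially in interior sectors, uniformly in the data, if and only if $\lambda<0$. In contrast with the theorem for matrix products, invertibility cannot simply be dropped. A fair coin choosing between two pairs of nonnegative $3\times3$ matrices gives a two-dimensional system whose finite-time growth rates almost surely fail to converge, and whose limiting distribution is the arcsine law.

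**Keywords:** Fornasini–Marchesini models; random coefficients; Lyapunov exponents; almost sure stability.

## 1. Introduction

In a Fornasini–Marchesini (FM) system [10], the state at a lattice point is a linear function of the states at its immediate predecessors. Recursive filters and explicit difference schemes are typical examples. For constant coefficients and bounded boundary data, Bourget and McMillen [2] proved in every dimension that asymptotic stability is equivalent to
$$\max_{z\in\mathbb T^m}\rho(z_1A_1+\dots+z_mA_m)<1.\tag{1.1}$$
They have since treated attractivity [3] and the critical case for commuting matrices [4]. When the coefficients change from site to site, Lyapunov functions give sufficient conditions for stability [19], but there is no pencil to test.

This paper determines what replaces (1.1) for independent, identically distributed invertible coefficients. Tracing the recurrence back $N$ steps gives
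$$x_\alpha=\sum_{|\beta|=N}W_\beta(\alpha)\,x_{\alpha-\beta},$$
where $W_\beta(\alpha)$ is a sum of ordered products along lattice paths. The sensitivity of $x_\alpha$ to bounded data is therefore measured by
$$\Gamma_N(\alpha)=\sum_{|\beta|=N}\|W_\beta(\alpha)\|.$$

For $m=1$, the Furstenberg–Kesten theorem [11] shows that $N^{-1}\log\Gamma_N$ converges almost surely to a constant, whether or not the matrices are invertible. For $m\ge2$, the usual subadditive arguments fail in both directions. The natural upper bound for $\Gamma_{N+M}$ involves a maximum over many sites, and lower bounds are obstructed by cancellation between paths.

The closest earlier results concern directed polymers, which correspond to $n=1$. For positive weights the limit exists [5], and Comets and Vargas [6] expressed it by fractional moments. Garet, Gouéré and Marchand [13] treated the weights $0$ and $1$ in the supercritical regime. These proofs use nonnegativity. Complex weights were analyzed in [7, 18] on trees, where distinct branches never meet again.

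**A generalized Furstenberg–Kesten theorem.** Suppose that the law of the coefficient tuple has compact support in $GL_n(\mathbb C)^m$. Theorem 6.1 states that, almost surely,
$$\lim_{N\to\infty}\frac1N\log\Gamma_N(\alpha)=\lambda:=\inf_{0<q\le1}\ \inf_{N\ge1}\ \frac1{qN}\log\sum_{|\beta|=N}\mathbb E\|W_\beta(0)\|^q.\tag{1.2}$$
Every nonzero finite linear combination of state components on a shell also has a nonrandom exponent, as in the theorem of Furstenberg and Kifer [12]. Deviations from $\lambda$ are exponentially unlikely for the maximum of $\Gamma_N$ over a suitable fixed finite window. We know of no earlier theorem of this kind for general matrix coefficients.

**Almost sure stability.** Under the same hypothesis, Corollary 6.2 shows that the sign of $\lambda$ decides between exponential decay, subexponential behavior and exponential growth in interior sectors. Almost sure exponential stability in sectors thus always has a finite certificate, namely
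$$\sum_{|\beta|=N}\mathbb E\|W_\beta(0)\|^q<1\qquad\text{for some }N\text{ and }q\in(0,1].$$
This is a multidimensional counterpart of Arnold's relation between sample and moment stability [1].

**The singular case.** Theorem 7.1 gives a system with $m=2$ and singular coefficients for which the limit in (1.2) almost surely does not exist. This cannot happen for $m=1$.

**Method.** We split the system along a chain of polynomial modules into deterministic and irreducible random steps. A coarse-graining argument shows that, at some step, any rate below $\lambda$ is reached from some site in a large box with probability bounded away from zero. Invertibility lets us steer the solution toward that site. A covering argument then turns positive probability into high probability.

**Organization.** Section 2 fixes notation and Section 3 contains three general lemmas. Section 4 constructs the chain, and Section 5 treats its random steps. The main theorem is proved in Section 6 and the counterexample in Section 7. Section 8 lists remaining questions.

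## 2. Definitions and notation

Throughout, $m\ge2$. For $\beta\in\mathbb Z^m$ put $|\beta|=\beta_1+\dots+\beta_m$, which may be negative. *Shell* $t$ is the set $\{|\beta|=t\}$. Inequalities between multi-indices are coordinatewise. Distances and vector norms are Euclidean, and $\mathbb D$ is the open unit disk.

Let $\mu$ be a compactly supported probability measure on $\mathcal M_n(\mathbb C)^m$. The tuples $(A_k(\alpha))_{k\le m}$, $\alpha\in\mathbb Z^m$, are independent with law $\mu$. For $|\beta|=N$ set
$$W_\beta(\alpha)=\sum_{e_{i_1}+\dots+e_{i_N}=\beta}A_{i_1}(\alpha)A_{i_2}(\alpha-e_{i_1})\cdots A_{i_N}(\alpha-e_{i_1}-\dots-e_{i_{N-1}}),$$
with $W_0=I$ and $W_\beta=0$ for $\beta\notin\mathbb N_0^m$. Define $\lambda$ by the infimum in (1.2).

For $q\le1$, independence makes $\sum_{|\beta|=N}\mathbb E\|W_\beta(0)\|^q$ submultiplicative in $N$. Hence for each $b>\lambda$ there are $q\in(0,1]$ and $C$ such that
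$$\mathbb E\,\Gamma_N(\alpha)^q\le Ce^{qbN}\qquad(N\ge0).\tag{2.1}$$

As in [2], boundary data are given on the set $\mathcal H$ of points of $\mathbb N_0^m$ with exactly one zero coordinate. Stopping each backward path when it reaches $\mathcal H$, as in [2, Proposition 3.1], gives
$$x_\alpha=\sum_{\gamma\in\mathcal H}G(\alpha,\gamma)x_\gamma,\qquad G(\alpha,\gamma)=W_{\alpha-\gamma-e_i}(\alpha)A_i(\gamma+e_i)\quad\text{if }\gamma_i=0.$$
The *gain* at $\alpha\in\mathbb N^m$ is $\Phi(\alpha)=\sum_\gamma\|G(\alpha,\gamma)\|$. Up to a factor depending on $n$, it is the largest value of $\|x_\alpha\|$ for boundary data bounded by one.

**Generating functions.** Put $\omega_\beta=(A_k(-\beta)^{\mathsf T})_{k\le m}$, and let $\Sigma$ be the support of the law of $\omega_0$. Let $R=\mathbb C[z_1^{\pm1},\dots,z_m^{\pm1}]$, graded by total degree. The word *polynomial* is reserved for elements without negative exponents. For $u=\sum u(\beta)z^\beta\in R^n$ write
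$$\|u\|=\sum_\beta\|u(\beta)\|,\qquad\|u\|_\infty=\max_\beta\|u(\beta)\|.$$
Fix $A^\circ\in\Sigma$ and define
$$B=\sum_kz_kA_k^\circ,\qquad D_A=\sum_kz_k(A_k-A_k^\circ),\qquad Tu=Bu+\sum_\beta z^\beta D_{\omega_\beta}u(\beta).$$
The random map $T$ is $\mathbb C$-linear, uniformly bounded, and raises degrees by one. For $v\in\mathbb C^n$,
$$T^N(z^\gamma v)=\sum_{|\beta|=N}z^{\gamma+\beta}\,W_\beta(-\gamma)^{\mathsf T}v.\tag{2.2}$$

For $u$ homogeneous of degree $t_0$ we write $u_t=T^{t-t_0}u$. This vector is measurable with respect to $\mathcal F_t=\sigma(\omega_\beta:|\beta|<t)$.

Constants $c,C>0$ may depend on $\mu$ and on fixed parameters, but not on the time, the site or $u$, unless stated otherwise. Random choices of sites, and of tuples from a countable dense subset of $\Sigma$, are made by a fixed enumeration.

## 3. Preliminary results

The first lemma says that polynomial division costs a subexponential factor.

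**Lemma 3.1.** *Let $H$ be a matrix of polynomials.*

*(a) For $0<r<r'$ there is $C$ such that, for every polynomial vector $g_0$, some holomorphic $g$ on $r'\mathbb D^m$ satisfies*
$$Hg=Hg_0,\qquad\sup_{r\mathbb D^m}\|g(z)\|\le C\sup_{r'\mathbb D^m}\|H(z)g_0(z)\|.$$

*(b) Suppose that each row of $H$ is homogeneous and that $g_0$ is homogeneous of degree $N$. Then $Hg=Hg_0$ has a homogeneous polynomial solution of degree $N$, linear in $Hg_0$, with $\|g\|\le C_\varepsilon e^{\varepsilon N}\|Hg_0\|$ for every $\varepsilon>0$.*

*Proof.* By Cartan's theorems, a finitely generated submodule of $\mathcal O(\Omega)^k$, where $\Omega$ is a polydisk, is closed under locally uniform convergence [14, §§6.3 and 7.2]. Part (a) follows from the open mapping theorem.

For (b), take $r'=1$ and $r=e^{-\varepsilon/2}$, keep the component of $g$ of degree $N$, and apply Cauchy's estimates. Replacing it by the solution of least $\ell^2$ norm makes the choice linear and independent of $\varepsilon$, at the cost of a power of $N$. ∎

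**Lemma 3.2.** *For each $k$ there is $c_k>0$ with the following property. If $F$ takes values in a normed space and is affine in each of $k$ site variables $\omega_\beta$ separately, then*
$$\mathbb P\Big(\|F\|\ge c_k\max_{\Sigma^k}\|F\|\Big)\ge c_k.$$

*Proof.* After composing with a norming functional, we may assume that $F$ is scalar and $\max|F|=1$. The restrictions of such functions to $\Sigma^k$ lie in a finite-dimensional space. On this space the $L^2$ and supremum norms are equivalent. Thus $\mathbb E|F|^2\ge c$ and $|F|\le1$, which gives the claim. ∎

The next lemma converts a fixed chance of success at all large scales into a high-probability estimate. Its covering step comes from the proof of the ergodic theorem by Katznelson and Weiss [15].

**Lemma 3.3.** *Given $\kappa,p,\varepsilon>0$ and $\ell_0\ge1$, there are $N_0,\delta,c,C>0$ with the following property. Let $(S_t)_{t\ge0}$ be a real process adapted to a filtration $(\mathcal F_t)$. Assume that $X_t=(S_t-S_{t+1})^+$ satisfies $\mathbb E(e^{X_t/\kappa}\mid\mathcal F_t)\le2$. Call $t$ exceptional if*
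$$\mathbb P\Big(\max_{\ell\le s\le2\ell}S_{t+s}\ge S_t\ \Big|\ \mathcal F_t\Big)<p$$
*for some integer $\ell\in[\ell_0,N_0]$. Then*
$$\mathbb P\big(S_N<S_0-\varepsilon N,\ \text{and at most }\delta N\text{ times }t<N\text{ are exceptional}\big)\le Ce^{-cN}.$$

*Proof.* For a fixed set $I$ of times, $\mathbb E\exp(\sum_{t\in I}X_t/\kappa)\le2^{|I|}$. By a union bound we can choose $\eta>0$ so that, outside an event of probability $Ce^{-cN}$,
$$\sum_{t\in I}X_t\le\varepsilon N/2\qquad\text{for all }I\subset[0,N)\text{ with }|I|\le5\eta N.\tag{3.1}$$

Choose $K$ with $(1-p)^K\le\eta$. Set $\tau_1=0$ and $\tau_{j+1}=\tau_j+2\ell_j$, where $\ell_j\ge\ell_0$ is so large that $2\kappa\tau_j/(\varepsilon\ell_j)\le\eta/K$. Put $N_0=\tau_{K+1}$ and $\delta=\eta/K$.

Call $t$ *good* if $S_{t+s}\ge S_t-\varepsilon s/2$ for some $1\le s\le N_0$. Call it *unlucky* if it is not good and none of the times $t+\tau_j$, $j\le K$, is exceptional. Condition on $\mathcal F_t$. By Markov's inequality, except with probability $\eta$,
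$$S_{t+\tau_j}\ge S_t-\varepsilon\ell_j/2\qquad\text{for all }j\le K.$$
In that case an unlucky $t$ requires all $K$ successive trials
$$\max_{\ell_j\le s\le2\ell_j}S_{t+\tau_j+s}\ge S_{t+\tau_j}$$
to start at nonexceptional times and fail. Hence $\mathbb P(t\text{ is unlucky}\mid\mathcal F_t)\le2\eta$.

This event belongs to $\mathcal F_{t+N_0}$. Azuma's inequality, applied in each residue class modulo $N_0$, shows that at most $3\eta N$ times $t<N$ are unlucky, except with probability $Ce^{-cN}$.

Now move from $0$ to $N$. At a good time $t\le N-N_0$, take the jump in the definition of a good time. Otherwise take one step. If at most $\delta N$ times are exceptional and $N$ is large, there are at most $5\eta N$ single steps. The jumps lose at most $\varepsilon N/2$ in total, and (3.1) bounds the remaining loss. ∎

## 4. Invariant modules

In Sections 4–6 we assume that $\Sigma\subset GL_n(\mathbb C)^m$. By compactness, the inverses of the coefficients are uniformly bounded.

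**Definition 1.** For a graded submodule $L\subset R^n$, let $V(L)\subset\mathbb C^n$ be the span of the coefficients of its elements. Call $L$ *invariant* if
$$BL\subset L,\qquad D_AV(L)\subset L\quad(A\in\Sigma).$$
Call it *saturated* if $\theta u\in L$ and $0\ne\theta\in R$ imply $u\in L$.

An invariant module is preserved by $T$. A strict inclusion of saturated modules increases the rank, so we may fix a maximal chain of saturated invariant modules
$$0=L_0\subsetneq L_1\subsetneq\dots\subsetneq L_r=R^n,\qquad r\le n.$$
Step $i$ is *deterministic* if $D_AV(L_i)\subset L_{i-1}$ for every $A\in\Sigma$, and *random* otherwise. Put
$$[u]_i=\inf_{w\in L_i}\|u-w\|,\qquad\text{so that}\qquad[Tu]_i\le C[u]_i.$$

By Hilbert's basis theorem there is $d$ such that, in each $L_i$, the homogeneous polynomials of degree at least $d$ are generated over $\mathbb C[z]$ by those of degree $d$. Let the columns of $J_i$ be a basis of the latter. We write $J_i\mathbf e$ for a column.

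Since $L_i$ is graded and saturated, it is the kernel of a polynomial matrix with homogeneous rows: take generators of its annihilator.

**Lemma 4.1.** *Let $i<j$, and let $Q$ be a polynomial matrix with homogeneous rows such that $L_j\cap\ker Q=L_i$. Every homogeneous polynomial $u\in L_j$ of degree $N+d$ can be written as*
$$u=J_jg+J_ih,$$
*where $g$ and $h$ are homogeneous polynomials of degree $N$ that depend linearly on $u$. The quantities $\|g\|$, $\|Qu\|$ and $[u]_i$ agree up to factors $e^{o(N)}$, uniformly in $u$.*

*Proof.* Write $u=J_jg_0$ and apply Lemma 3.1(b) to $H=QJ_j$. Then $u-J_jg\in L_i$ and $\|g\|\le e^{o(N)}\|Qu\|$. Conversely, $\|Qu\|\le C[u]_i\le C'\|g\|$. ∎

We assign an exponent to each step by allowing the source to lie anywhere in a large box. Put
$$\Lambda_N=\{\beta:|\beta|=0,\ 0\le\beta_k<N\text{ for }k<m\},\qquad Y_{i,N}=\max_{\beta\in\Lambda_N}\max_{\mathbf e}\,[T^N(z^\beta J_i\mathbf e)]_{i-1},$$
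and define
$$\lambda_i=\sup\Big\{a\in\mathbb R:\ \liminf_{N\to\infty}\mathbb P(Y_{i,N}\ge e^{aN})>0\Big\}\in[-\infty,\infty).$$

The following upper bound combines fractional moments with coarse graining, a method familiar from polymer theory; see, for example, [16].

**Proposition 4.2.** *If $i<j$ and $b>\max(\lambda_{i+1},\dots,\lambda_j)$, then there is $q\in(0,1]$ such that*
$$\mathbb E\,[T^tJ_j\mathbf e]_i^q\le Ce^{qbt}\qquad(t\ge0).$$
*In particular, $\lambda\le\max_j\lambda_j$.*

*Proof.* We use induction on $j$. For $j=i$ the left side vanishes. Choose $a>\max(\lambda_{i+1},\dots,\lambda_j)$ and $\varepsilon>0$ with $a+2\varepsilon<b$.

For large $N$, apply Lemma 4.1 to each $z^{-\beta}T^N(z^\beta J_j\mathbf e)$ and extend $\mathbb C$-linearly. This gives random maps $F,F'$ with
$$T^NJ_j=J_jF+J_{j-1}F'.$$
Both maps raise degrees by $N$, increase each coordinate by between $0$ and $N$, and use the same shells as $T^NJ_j$. Their norms are bounded in terms of $N$.

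Partition every shell into cells according to the values of $\lfloor\beta_k/N\rfloor$, $k<m$. The norm of $F$ on vectors supported in one cell is at most $e^{\varepsilon N}$ times a translate of $Y_{j,N}$. Their images meet at most $2^{m-1}$ cells.

Choose $K$ with $e^{\varepsilon K}\ge2^m$ and put $q=K/N$. Since $a>\lambda_j$ and $Y_{j,N}\le e^{CN}$, we can fix a large $N\ge K$ for which
$$\mathbb E\,Y_{j,N}^q\le e^{aK}+e^{CK}\,\mathbb P(Y_{j,N}\ge e^{aN})\le2e^{aK}.$$
For homogeneous $g$ let $\langle g\rangle=\sum_{\text{cells}}\|g\mathbf 1_{\text{cell}}\|^q$. Then $\|g\|^q\le\langle g\rangle$ and $\mathbb E\langle Fg\rangle\le e^{(a+2\varepsilon)K}\langle g\rangle$. By independence,
$$\mathbb E\|F^k\mathbf e\|^q\le e^{q(a+2\varepsilon)kN}.$$
By Jensen's inequality, this bound and the induction hypothesis both persist when $q$ is decreased.

Finally,
$$T^{kN}J_j\mathbf e=J_jF^k\mathbf e+\sum_{s<k}T^{(k-1-s)N}J_{j-1}F'F^s\mathbf e.$$
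The vector $F'F^s\mathbf e$ has $O(k^m)$ monomials and is independent of the shells used by the factor on its left. Subadditivity of the $q$th power and the induction hypothesis at rate $a+2\varepsilon$ give
$$\mathbb E\,[T^{kN}J_j\mathbf e]_i^q\le Ck^{m+1}e^{q(a+2\varepsilon)kN}.$$
Intermediate times follow because $T$ is bounded.

For the last assertion take $i=0$ and $j=r$. Use (2.2), stationarity, and the fact that the sum in (1.2) has $O(N^m)$ terms. ∎

For lower bounds we isolate the part of a solution on which the randomness acts. Let $L\subset L'$ be any invariant modules, not necessarily saturated. Set
$$V=V(L'),\qquad V_0=\{v\in V:D_Av\in L\text{ for all }A\in\Sigma\}\supset V(L).$$
Let $\pi$ be the orthogonal projection onto $U=V\ominus V_0$, and put
$$\widehat Q=\pi(I+B+\dots+B^{n-1}).$$
For a homogeneous $u\in L'$ of degree $t_0$, define
$$y(\beta)=\pi u_{|\beta|}(\beta)\quad(|\beta|\ge t_0),\qquad\hat y_t=\widehat Qu_t\quad(t\ge t_0).$$
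Thus $\hat y_t$ is $\mathcal F_t$-measurable. It records the values that $y$ would take on shells $t,\dots,t+n-1$ if all tuples from shell $t$ onward were $A^\circ$.

We have $\pi L=0$, and $D_A(v-\pi v)\in L$ for $v\in V$. Therefore
$$\hat y_{t+1}=\widehat QBu_t+\sum_{|\beta|=t}z^\beta\widehat QD_{\omega_\beta}y(\beta),\qquad\|\hat y_{t+1}\|_\infty\le e^{C_0}\|\hat y_t\|_\infty,\tag{4.1}$$
where the inequality uses the Cayley–Hamilton theorem.

Part (b) of the next lemma is where invertibility is essential. It resembles the cone property used in discrete unique continuation for Anderson–Bernoulli models [8, 17].

**Lemma 4.3.** *The following hold for every configuration with values in $\Sigma$.*

*(a) On shells $t,\dots,t+n-1$, each of $\|y(\beta)\|$ and $\|\hat y_t(\beta)\|$ is at most $C$ times the maximum of the other function's norm over the sites $\gamma\le\beta$ in those shells.*

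*(b) For $|\beta|\ge t_0$ and $k\le m$, there is $\sigma\in\mathbb N_0^m$ with $|\sigma|\le n$ and $\sigma\ne ne_k$ such that*
$$\|y(\beta+ne_k-\sigma)\|\ge c\|y(\beta)\|.$$

A move as in (b) strictly increases coordinate $k$, increases no other coordinate, and advances by between $0$ and $n$ shells.

*Proof.* Variation of constants gives
$$\pi u_{t+j}=\pi B^ju_t+\sum_{s<j}\ \sum_{|\gamma|=t+s}z^\gamma\pi B^{j-1-s}D_{\omega_\gamma}y(\gamma).$$
For $j<n$, this is a unitriangular local relation with bounded coefficients. This proves (a).

Next, sum the equations $u_{t+1}=Tu_t$ as formal series and multiply by $\pi\operatorname{adj}(I-B)$. The adjugate is a polynomial in $B$ with coefficients in $\mathbb C[z]$, so
$$\sum_\beta z^\beta\big[\det(I-B)-\pi\operatorname{adj}(I-B)D_{\omega_\beta}\big]y(\beta)=\pi\operatorname{adj}(I-B)u.\tag{4.2}$$
The bracket has degree at most $n$. If $\omega_\beta=A$, its coefficient of $z_k^n$, acting on $U$, is
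$$(-1)^n\pi\operatorname{adj}(A_k^\circ)A_k.$$
The map $\operatorname{adj}(I-B)D_A$ sends $V$ into $L'$ and $V_0$ into $L$. Taking coefficients of $z_k^n$ shows that $\operatorname{adj}(A_k^\circ)A_k$ preserves $V$ and $V_0$. This matrix has a uniformly bounded inverse, and hence so does the map that it induces on $V/V_0\cong U$.

The right side of (4.2) has degree less than $t_0+n$. Comparing coefficients of $z^{\beta+ne_k}$ proves (b). ∎

## 5. The random steps

Fix a random step $i$. We use the preceding notation with $L=L_{i-1}$, $L'=L_i$ and $J=J_i$, so that $U\ne0$.

For $0\ne\gamma\in\mathbb N_0^m$ and $A\in\Sigma$, define $K_{\gamma,A}:U\to U$ by
$$K_{\gamma,A}v=\pi\big(B^{|\gamma|-1}D_Av\big)(\gamma).$$
For a finite word $w$ in the pairs $(\gamma,A)$, let $K_w$ be the corresponding product. The empty word gives the identity. Maximality of the chain yields analogues of observability, controllability and irreducibility.

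**Lemma 5.1.**

*(a) A homogeneous $u\in L'$ satisfies $\widehat Qu=0$ if and only if $u\in L$. Consequently, $\max_A\|\widehat QD_Av\|\ge c\|v\|$ for $v\in U$.*

*(b) There is a nonzero homogeneous polynomial $\theta$ such that each $\theta J\mathbf e$ is, modulo $L$, a finite sum of vectors $z^\gamma B^jD_Av$ of its own degree, with $j<n$ and $v\in U$.*

*(c) There is a finite set $\mathcal W$ of words such that*
$$\max_{w\in\mathcal W}\|\Psi K_wv\|\ge c\|\Psi\|\,\|v\|$$
*for all $v\in U$ and all linear maps $\Psi$ from $U$ to a normed space.*

*Proof.* Consider the module of all $u\in L'$ with $\pi B^ju=0$ for $j<n$. It is graded and saturated, contains $L$, and is preserved by $B$ by the Cayley–Hamilton theorem. Its coefficients lie in $V_0$, so it is invariant and differs from $L'$. Hence it equals $L$. This proves the first assertion of (a), and it follows that $\max_A\|\widehat QD_Av\|$ is a norm on $U$.

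Now let $V_0\subsetneq V_1\subset V$, and suppose that $V_1$ contains all coefficients of the vectors $B^jD_Av$ with $v\in V_1$. The saturation of
$$L+\sum_{j<n,\ A\in\Sigma}R\,B^jD_AV_1$$
is graded, is preserved by $B$, and has coefficients in $V_1$. It is therefore invariant. It contains $L$ strictly and lies in $L'$, so it equals $L'$. In particular, $V_1=V$.

Taking $V_1=V$ and clearing denominators proves (b). The same argument shows that the maps $K_{\gamma,A}$ have no common invariant subspace other than $0$ and $U$. Choose $\mathcal W$ so that the $K_w$ span the unital algebra generated by these maps. For every $v\ne0$, the vectors $K_wv$ then span $U$. Compactness gives (c) for linear functionals, and a norming functional gives the general case. ∎

By (a), Lemma 4.1 applies at this step with $\|\widehat Qu\|$ in place of $\|Qu\|$: take for $Q$ the matrix with blocks $\pi B^j$, $j<n$.

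For the rest of this section, $u\in L'\setminus L$ is homogeneous. We first show that the solution loses little in one step, and that it can be moved in any coordinate direction.

**Lemma 5.2.** *Condition on $\mathcal F_t$, and let $\beta$ be a site with $\hat y_t(\beta)\ne0$.*

*(a) For every integer $\nu\ge1$, with probability at least $1-Ce^{-c\nu}$, some $\alpha$ within distance $C\nu$ of $\beta$ satisfies*
$$\|\hat y_{t+1}(\alpha)\|\ge e^{-C\nu}\|\hat y_t(\beta)\|.$$

*(b) For $k\le m$ and $\ell\ge2n$, with probability at least $c$, some $\alpha$ within distance $C$ of $\beta+\ell e_k$ satisfies*
$$\|\hat y_{t+\ell}(\alpha)\|\ge e^{-C\ell}\|\hat y_t(\beta)\|.$$

*Proof.* Normalize so that $\|\hat y_t(\beta)\|=1$.

(a) Let $\mathcal E$ be the event that $\|\hat y_{t+1}(\alpha)\|<e^{-C_1\nu}$ at all sites within distance $C_1\nu$ of $\beta$, where $C_1$ is large. On $\mathcal E$, Lemma 4.3(a) bounds $y$ by $Ce^{-C_1\nu}$ at the nearby sites of shells $t+1,\dots,t+n$.

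Parts (a) and (b) of that lemma also produce $\nu$ sites within distance $C\nu$ of $\beta$, with strictly increasing first coordinates, at which $\|y\|\ge c^\nu$. If $C_1$ is large, then on $\mathcal E$ all of them lie in shell $t$.

The existence of such sites in shell $t$ is decided by $\mathcal F_t$. If they do not exist, $\mathcal E$ is impossible. Otherwise fix them, keep every $(n+1)$st one, and condition on all other tuples in shell $t$.

The contributions of the retained sites to (4.1) have disjoint supports. Each vanishes when its tuple is $A^\circ$, and by Lemma 5.1(a) each has norm at least $c^{\nu+1}$ for some other tuple. By Lemma 3.2, each retained site independently prevents $\mathcal E$ with probability at least $c$. Thus $\mathbb P(\mathcal E\mid\mathcal F_t)\le Ce^{-c\nu}$.

(b) Put $v=\hat y_t(\beta)$, and choose $A$ with $\|\widehat QD_Av\|\ge c$. Consider the auxiliary solution $u'$ started from $z^\beta D_Av$. It is supported in $\beta+\mathbb N_0^m$. By Lemma 4.3(a), its projection has size at least $c$ at a site at most $n$ shells beyond $\beta$.

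Apply Lemma 4.3(b) repeatedly in direction $k$. The other coordinates cannot increase and cannot fall below those of $\beta$. After $O(\ell)$ moves we therefore enter shells $t+\ell,\dots,t+\ell+n-1$ within a bounded distance of $\beta+\ell e_k$. By Lemma 4.3(a) again,
$$\|(\widehat Qu'_{t+\ell})(\alpha)\|\ge e^{-C\ell}$$
at some nearby site $\alpha$. Given $\mathcal F_t$, this site depends only on shells beyond $|\beta|$.

Condition on all tuples outside the set $\{\gamma\le\beta:|\gamma|\ge t\}$, which has bounded size. The vector $\hat y_{t+\ell}(\alpha)$ is separately affine in the remaining tuples. Set them all to $A^\circ$, and then change the one at $\beta$ to $A$. This changes $\hat y_{t+\ell}(\alpha)$ by exactly $(\widehat Qu'_{t+\ell})(\alpha)$. Lemma 3.2 finishes the proof. ∎

The chain of moves in (b), started from a column of $J$ outside $L$, also shows that $\lambda_i>-\infty$.

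We next prove that the solution reaches a positive fraction of the sites in a large region, at a cost that is at most exponential.

**Lemma 5.3.** *Condition on $\mathcal F_t$, and suppose that $\|\hat y_t\|_\infty=\|\hat y_t(\beta_0)\|=1$. For all large $M$, the expected number of pairs $(t',\beta)$ with*
$$t\le t'<t+M,\qquad\operatorname{dist}(\beta,\beta_0)\le CM,\qquad\|\hat y_{t'}(\beta)\|\ge e^{-CM}$$
*is at least $cM^m$.*

*Proof.* Let $\mathfrak l$ be a line parallel to $(1,\dots,1)$. The projections of $e_1,\dots,e_m$ orthogonal to it form a simplex with $0$ in its interior. Hence there is $c_0>0$ such that, whenever $\operatorname{dist}(\beta,\mathfrak l)\ge C\ell$, some $k$ satisfies
$$\operatorname{dist}(\beta+\ell e_k,\mathfrak l)\le\operatorname{dist}(\beta,\mathfrak l)-c_0\ell.$$
Take $\mathfrak l$ within distance $c_0M/4$ of $\beta_0$. For $h>0$ put
$$Z_s=\max_\beta\big(\log\|\hat y_{t+s}(\beta)\|-h\operatorname{dist}(\beta,\mathfrak l)\big).$$
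By Lemma 5.2(a), the losses $(Z_s-Z_{s+1})^+$ have uniform conditional exponential tails.

By Lemma 5.2(b), there are $\ell_0$ and $C_2$, independent of $h$, with the following property. If $\ell\ge\ell_0$ and the maximizing site at time $s$ is at distance at least $C\ell$ from $\mathfrak l$, then with conditional probability at least $c$,
$$Z_{s+\ell}\ge Z_s+b\ell,\qquad b=hc_0/2-C_2.$$

Fix $h$ with $hc_0/4\ge C_0+C_2+2$. We have $Z_0\ge-hc_0M/4$, while $Z_M\le C_0M$ by (4.1). Therefore
$$Z_M-bM\le Z_0-2M.$$
Apply Lemma 3.3 to $S_s=Z_s-bs$ with $\varepsilon=1$. With probability at least $1-Ce^{-cM}$, more than $\delta M$ times are exceptional. At each exceptional time, the maximizing site lies within $CN_0$ of $\mathfrak l$.

Markov's inequality for the sum of the losses also gives $\min_{s\le M}Z_s\ge-CM$ with probability at least $3/4$. The expected number of the required pairs within $CN_0$ of $\mathfrak l$ is thus at least $\delta M/2$. Now sum over $cM^{m-1}$ such lines with disjoint $CN_0$-neighborhoods. ∎

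The response to a change of tuple at $\gamma$ is described by the linear map
$$\Psi_{N,A}(\gamma):U\to R^n,\qquad v\mapsto\widehat QT^N(z^\gamma D_Av).$$
It depends only on shells beyond $|\gamma|$.

**Lemma 5.4.** *Let $a<\lambda_i$. There are $C,\delta>0$ such that, for every large $\ell$, some $N\in[\ell,\ell+n]$ has the following property. With probability at least $\delta$, there are $A\in\Sigma$ and a site $\gamma$ in shell $0$, within distance $C\ell$ of the origin, with $\|\Psi_{N,A}(\gamma)\|>e^{a\ell}$.*

*Proof.* Fix $a'\in(a,\lambda_i)$. By the definition of $\lambda_i$ and Lemma 4.1, with probability bounded away from zero there are $\beta\in\Lambda_\ell$, a column $J\mathbf e$ and a site $\alpha$ such that
$$\|(\widehat QT^\ell z^\beta J\mathbf e)(\alpha)\|\ge e^{a'\ell-o(\ell)}.$$
Keep $\alpha$ fixed and vary the source:
$$f(z)=\sum_{|\beta'|=0}(\widehat QT^\ell z^{\beta'}J\mathbf e)(\alpha)\,z^{\alpha-\beta'}.$$
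This is a homogeneous polynomial of degree $\ell+O(1)$. The coefficient of $z^{\alpha-\beta'}$ in $\theta f$ is $(\widehat QT^\ell z^{\beta'}\theta J\mathbf e)(\alpha)$, where now $|\beta'|=-\deg\theta$. By Lemma 3.1(b) with $H=\theta I$, one of these coefficients has size at least $e^{a'\ell-o(\ell)}$. Its index $\beta'$ lies within $C\ell$ of the origin.

Now use Lemma 5.1(b) and the identity
$$B^j=T^j-\sum_{s<j}T^{j-1-s}(T-B)B^s.$$
Modulo $L$, they express $z^{\beta'}\theta J\mathbf e$ as a sum of boundedly many terms $T^j(z^\gamma D_Av)$. Here $j<n$, the vector $v\in U$ is bounded, the site $\gamma$ is within a bounded distance of $\beta'$, and $|\gamma|=d-j-1$.

Hence some $\|\Psi_{\ell+j,A}(\gamma)\|$ exceeds $e^{a\ell}$. Fix $j$ by the pigeonhole principle, and translate to shell $0$. ∎

We can now show that the rate $\lambda_i$, defined through the best source in a box, is achieved from every source in $L'\setminus L$.

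**Proposition 5.5.** *For each $a<\lambda_i$ there are $c,C>0$ such that every homogeneous $u\in L'\setminus L$ satisfies*
$$\mathbb P\big(\|\widehat QT^su\|_\infty<e^{as}\|\widehat Qu\|_\infty\big)\le Ce^{-cs}.$$

*Proof.* Put $S_t=\log\|\hat y_t\|_\infty-at$. It suffices to find $p>0$ such that, for all $t$ and all large $\ell$,
$$\mathbb P\Big(\max_{\ell\le s\le2\ell}S_{t+s}\ge S_t\ \Big|\ \mathcal F_t\Big)\ge p.\tag{5.1}$$
Indeed, Lemma 5.2(a) then lets us apply Lemma 3.3 with no exceptional times. This gives the assertion at rate $a-\varepsilon$, and both $a<\lambda_i$ and $\varepsilon>0$ are arbitrary.

Condition on $\mathcal F_t$ and normalize as in Lemma 5.3. Fix $a'\in(a,\lambda_i)$, and put $M=\lfloor\eta\ell\rfloor$, where $\eta>0$ is small.

*Meeting a favorable site.* Apply Lemma 5.4 at rate $a'$ to an independent copy $\omega^*$ of the configuration. When its event occurs, select a site $\gamma^*$ and the corresponding map $\Psi^*$. By Lemma 5.1(c), for each pair $(t',\beta)$ counted in Lemma 5.3, some $w\in\mathcal W$ satisfies
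$$\|\Psi^*K_w\hat y_{t'}(\beta)\|\ge e^{a'\ell-CM}.\tag{5.2}$$
There are at most $Mn|\mathcal W|$ possible triples $(t',|\beta|,w)$. Hence we can fix one triple $(t',\tau,w)$ for which the expected number of such sites $\beta$ is at least $cM^{m-1}$. Write
$$K_w=K_{\gamma^k,A^k}\cdots K_{\gamma^1,A^1},\qquad\sigma=\gamma^1+\dots+\gamma^k,$$
where the superscripts are labels.

Choose $\xi$ independently and uniformly among the sites of shell $\tau+|\sigma|$ within distance $C'\ell$ of $\beta_0$, where $C'$ is large. On the shells beyond $\tau+|\sigma|$, replace $\omega$ by the translate of $\omega^*$ by $\xi$. This changes neither the law of $\omega$ nor $\hat y_{t'}$.

For each site $\beta$ counted above, the event $\xi+\gamma^*=\beta+\sigma$ has probability at least $c\ell^{1-m}$. These events are disjoint for distinct $\beta$. Thus, with probability at least $c\eta^{m-1}$, there are $A\in\Sigma$ and $\beta$ in shell $\tau$ such that
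$$\|\Psi_{N,A}(\beta+\sigma)K_w\hat y_{t'}(\beta)\|\ge e^{a'\ell-CM}.\tag{5.3}$$
This event does not involve shells $t',\dots,\tau+|\sigma|$. We choose $A$ and $\beta$ without using those shells.

*Making the connection.* Put $\beta^j=\beta+\gamma^1+\dots+\gamma^j$ for $0\le j\le k$, and let $t''=\tau+|\sigma|+1+N$. Condition on all tuples outside the set
$$\{\gamma\le\beta^k:|\gamma|\ge t'\},$$
which has bounded size. The vector $\hat y_{t''}$ is separately affine in the remaining tuples.

Let the tuple at $\beta^{j-1}$ vary between $A^\circ$ and $A^j$ for $1\le j\le k$, and let the tuple at $\beta^k$ vary between $A^\circ$ and $A$. Set the other remaining tuples to $A^\circ$. The mixed difference of $\hat y_{t''}$ in these $k+1$ variables retains only the paths through all of $\beta^0,\dots,\beta^k$. By the definition of $K_{\gamma,A}$, it equals the vector in (5.3).

That vector has $O(\ell^m)$ coefficients. Apply Lemma 3.2 at the site of its largest coefficient. With conditional probability at least $c$,
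$$\|\hat y_{t''}\|_\infty\ge c\ell^{-m}e^{a'\ell-CM}.$$
Finally, $\ell\le t''-t\le\ell+M+C$. For small $\eta$ and large $\ell$, this proves (5.1). ∎

## 6. A generalized Furstenberg–Kesten theorem

We now combine the steps of the chain.

**Theorem 6.1.** *Let $m\ge2$, and let the coefficient tuples be independent with a common law compactly supported in $GL_n(\mathbb C)^m$. Then the number $\lambda$ defined in (1.2) is finite, and the following hold.*

*(a) For every $\alpha\in\mathbb Z^m$, almost surely $N^{-1}\log\Gamma_N(\alpha)\to\lambda$.*

*(b) For every nonzero homogeneous $u\in R^n$, the sequence $N^{-1}\log\|T^Nu\|$ converges almost surely to a finite constant. In particular, this holds for $N^{-1}\log\sum_{|\beta|=N}\|\varphi W_\beta(\alpha)\|$ for each nonzero row vector $\varphi$.*

*(c) There is $d\ge0$ such that $\Gamma_N^*=\max\{\Gamma_N(-\gamma):\gamma\in\mathbb N_0^m,\ |\gamma|=d\}$ satisfies, for every $\varepsilon>0$,*
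$$\mathbb P\big(|N^{-1}\log\Gamma_N^*-\lambda|>\varepsilon\big)\le C_\varepsilon e^{-c_\varepsilon N}.$$

*Proof.* The lexicographically leading coefficient of $Tu$ is that of $u$ multiplied by one of the invertible coefficient matrices. Hence $\|T^Nu\|\ge c_uc^N$ for $u\ne0$. Since $T$ is bounded, all the exponents in question are finite.

*Proof of (c).* Take $d$ from Section 4. The upper deviation bound follows from (2.1).

By Proposition 4.2, some step has $\lambda_i\ge\lambda$. By (2.2),
$$\max_{\mathbf e}\,[T^NJ_i\mathbf e]_{i-1}\le C\,\Gamma_N^*.$$
If step $i$ is deterministic, the left side is nonrandom and equals $Y_{i,N}$. It is then at least $e^{(\lambda-\varepsilon/2)N}$ for all large $N$. If step $i$ is random, apply Proposition 5.5 to a column of $J_i$ outside $L_{i-1}$. In both cases we obtain the lower deviation bound.

*Existence of the limit in (b).* By stationarity we may assume that $u$ is a polynomial of degree $t_0\ge d$. Here constants may depend on $u$ and on the realization. Put
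$$\chi_j=\limsup_{t\to\infty}t^{-1}\log[u_t]_j,$$
so that $\chi_0\ge\dots\ge\chi_r=-\infty$. Let $i$ be the first index with $\chi_i<\chi_0$. We work on the event that $i$ has a given value. Set $\phi_t=[u_t]_{i-1}$. Since $\|u_t\|\ge\phi_t$ and $\chi_{i-1}=\chi_0$, it suffices to prove
$$\liminf_{t\to\infty}t^{-1}\log\phi_t\ge\chi_{i-1}.\tag{6.1}$$

Suppose first that step $i$ is deterministic. Then $[(T-B)u_t]_{i-1}\le C[u_t]_i$. If (6.1) fails, choose $\chi_i<b<b'<\chi_{i-1}$ such that $\phi_\tau\le e^{b\tau}$ for arbitrarily large $\tau$. For these $\tau$, consider
$$(I-B)\sum_{t=t_0}^{\tau}u_t=u-Bu_\tau+\sum_{t=t_0}^{\tau-1}(T-B)u_t.$$
Let $Q$ be a polynomial matrix with homogeneous rows and kernel $L_{i-1}$. Apply $Q\operatorname{adj}(I-B)$, which annihilates $L_{i-1}$. We find that
$$\det(I-B)\sum_{t=t_0}^{\tau}Qu_t$$
is bounded on $e^{-b'}\mathbb D^m$, uniformly in these $\tau$. By Lemma 3.1(a), the sums $\sum_{t\le\tau}Qu_t$ are uniformly bounded on each smaller polydisk. Cauchy's estimates and Lemma 4.1 give $\chi_{i-1}\le b'$, a contradiction.

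Suppose next that step $i$ is random. Lemma 4.1 gives an $\mathcal F_t$-measurable decomposition into polynomials,
$$u_t=u_t'+u_t'',\qquad u_t'\in L_i,\qquad\|u_t''\|\le e^{o(t)}[u_t]_i.$$
Fix a rational $\eta>0$ and put $s=\lceil\eta t\rceil$. Apply Propositions 4.2 and 5.5 conditionally on $\mathcal F_t$, using Lemma 4.1 to compare norms. The Borel–Cantelli lemma gives, almost surely,
$$[T^su_t']_{i-1}=e^{\lambda_is+o(t)}[u_t']_{i-1}.$$
Choose $\chi_i<b<a<\chi_{i-1}$. Since $\|T^su_t''\|\le e^{Cs}\|u_t''\|$, for small $\eta$ we obtain
$$\phi_{t+s}=e^{\lambda_is+o(t)}\phi_t+O(e^{b(t+s)}).\tag{6.2}$$
Iterating (6.2), and using $\phi_{t+1}\le C\phi_t$ at intermediate times, gives $\chi_{i-1}\le\max(\lambda_i,b)+O(\eta)$. Letting $\eta\to0$ shows that $\lambda_i\ge\chi_{i-1}>a$.

For large $t$, (6.2) now shows that $\phi_t\ge e^{at}$ implies $\phi_{t+s}\ge e^{a(t+s)}$. The first inequality holds for arbitrarily large $t$. It therefore holds along a sequence of times whose successive ratios tend to $1+\eta$. Using $\phi_{t+1}\le C\phi_t$ once more, we get $\liminf t^{-1}\log\phi_t\ge a-O(\eta)$. This proves (6.1).

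*The limit is nonrandom.* Fix $a\in\mathbb R$. Call a homogeneous vector $w$ *slow* if $\limsup N^{-1}\log\|T^Nw\|\le a$. The slow vectors of degree $t$ form a random subspace that depends only on shells $t,t+1,\dots$. We show that $\mathbb P(u\text{ is slow})$ is $0$ or $1$.

Let $L$ be the span of the homogeneous vectors that are almost surely slow. By stationarity it is a graded $R$-module. If $w\in L$ has degree $t$, Fubini's theorem gives $Tw\in L$ for almost every configuration on shell $t$. As $Tw$ varies continuously in a finite-dimensional space, the same holds for every configuration in $\Sigma$. Taking the constant configuration $A^\circ$, and then changing one site, shows that $L$ is invariant. Define $V_0$, $y$ and $\widehat Q$ for the pair $L\subset R^n$.

If $\widehat Qu=0$, then $y\equiv0$ by (4.1). Hence $T^su-B^su\in L$ for all $s$. Up to null sets, $u$ is then slow exactly when $B^su$ is slow. This is a tail event, and Kolmogorov's zero–one law applies.

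Suppose that $\widehat Qu\ne0$. We claim that there is $p>0$ with
$$\mathbb P(D_Av\text{ is not slow for some }A\in\Sigma)\ge p\qquad\text{for all }v\notin V_0.\tag{6.3}$$
Otherwise choose $v_j\notin V_0$ for which this probability is at most $2^{-j}$. The spaces $\operatorname{span}\{v_j:j\ge k\}$ are eventually equal to one space $V'$. By the Borel–Cantelli lemma, almost surely all vectors $D_Av$ with $v\in V'$ are slow. Thus $V'\subset V_0$, a contradiction.

By Lemma 4.3, $y$ is nonzero at infinitely many sites, and hence on infinitely many shells. Condition on $\mathcal F_t$ and suppose that $y(\beta)\ne0$ with $|\beta|=t$. By (6.3), with probability at least $p$ over the later shells, the class of $u_{t+1}$ modulo the slow vectors is a nonconstant affine function of $\omega_\beta$. Lemma 3.2 gives
$$\mathbb P(u\text{ is not slow}\mid\mathcal F_t)\ge cp.$$
This holds for infinitely many $t$, almost surely. By Lévy's zero–one law, $u$ is almost surely not slow. Since $a$ was arbitrary, (b) follows.

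*Proof of (a).* By (b) and (2.2), $N^{-1}\log\Gamma_N(\alpha)$ converges almost surely to a constant. By stationarity this constant does not depend on $\alpha$. Part (c) identifies it with $\lambda$. ∎

We return to bounded boundary data. For $0<\delta<1/m$, the largest gain on shell $N$ of an interior sector is
$$\Phi_N^\delta=\max\{\Phi(\alpha):|\alpha|=N,\ \min_k\alpha_k\ge\delta N\}.$$

**Corollary 6.2.** *Under the hypotheses of Theorem 6.1, the following hold almost surely.*

*(a) If $\lambda<0$, then $\limsup N^{-1}\log\Phi_N^\delta\le\delta\lambda$.*

*(b) If $\lambda=0$, then $N^{-1}\log\Phi_N^\delta\to0$.*

*(c) If $\lambda>0$, then $\liminf N^{-1}\log\Phi_N^\delta\ge\delta\lambda$.*

*In particular, $\Phi_N^\delta$ almost surely decays exponentially if and only if $\sum_{|\beta|=N}\mathbb E\|W_\beta(0)\|^q<1$ for some $N\ge1$ and $q\in(0,1]$.*

*Proof.* Fix $\varepsilon>0$. By (2.1) and the Borel–Cantelli lemma, almost surely for all large $N$,
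$$\Gamma_s(\gamma)\le e^{\lambda s+\varepsilon N}\qquad(0\le s\le N,\ \gamma\in\{0,\dots,N\}^m).\tag{6.4}$$
If $\alpha$ lies on shell $N$ of the sector and $G(\alpha,\gamma)\ne0$, then $\delta N\le|\alpha-\gamma|\le N$. Thus (6.4) proves (a) and the upper bound in (b).

For large $N$, this part of the shell contains a translate of the window in Theorem 6.1(c). Almost surely, for all large $N$, some $\alpha$ in it satisfies $\Gamma_N(\alpha)\ge e^{(\lambda-\varepsilon)N}$. Every backward path of length $N$ from $\alpha$ meets $\mathcal H$. Splitting at the first visit gives
$$\Gamma_N(\alpha)\le\sum_{\gamma\in\mathcal H}\|G(\alpha,\gamma)\|\,\Gamma_{|\gamma|}(\gamma).\tag{6.5}$$
By (6.4), some $\gamma$ satisfies $\|G(\alpha,\gamma)\|\ge e^{\lambda|\alpha-\gamma|-3\varepsilon N}$. This proves the remaining bounds. The last assertion follows from the definition of $\lambda$. ∎

**Remark 1.** For constant coefficients, $\Gamma_N$ and $\max_{z\in\mathbb T^m}\|(\sum_kz_kA_k)^N\|$ agree up to a power of $N$. Hence $e^\lambda$ is the quantity in (1.1), and $\lambda<0$ is the criterion of [2].

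**Remark 2.** Sectors cannot be replaced by Pringsheim convergence, which only requires $\min_k\alpha_k\to\infty$. Take $m=2$ and $n=1$. Let $A_1=A_2$ equal $1$ with probability $1/10$, and $1/4$ otherwise. The choice $q=N=1$ gives $\lambda\le\log0.65<0$. Almost surely, however, there are arbitrarily large squares adjacent to the boundary on which all coefficients equal $1$. Boundary data equal to $1$ then give $x_\alpha\ge1$ at points with both coordinates arbitrarily large.

## 7. The singular case

We now show that Theorem 6.1 is false without a hypothesis such as invertibility. The example consists of a random walker feeding an amplified voter model. Its analysis uses the standard description of voter interfaces as coalescing random walks. Let $E_{jk}$ denote the $3\times3$ matrix units.

**Theorem 7.1.** *Let $m=2$. Independently at each site, let $(A_1,A_2)$ equal*
$$\big(E_{11}+2E_{22},\ \ 2E_{23}\big)\qquad\text{or}\qquad\big(E_{12}+2E_{32},\ \ E_{11}+E_{13}+2E_{33}\big),$$
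*each with probability $1/2$. Then, almost surely,*
$$\liminf_{N\to\infty}\frac{\log_2\Gamma_N(0)}N=0,\qquad\limsup_{N\to\infty}\frac{\log_2\Gamma_N(0)}N=1.$$
*Moreover, both $N^{-1}\log_2\Gamma_N(0)$ and $(2N)^{-1}\log_2\Phi(N,N)$ converge in distribution to the law on $[0,1]$ with distribution function $\frac2\pi\arcsin\sqrt x$.*

*Proof.* Put $\xi_t(j)=1$ if the first pair is used at $-(j,t-j)$, and $\xi_t(j)=0$ otherwise. Fix a row of $W_{(j,t-j)}(0)$, and let $a_t(j)$ be its first entry. Direct multiplication shows that, for $t\ge1$, the row has the form
$$\big(a_t(j),\ f_t(j-1),\ f_t(j)\big).$$
The mass $a_t(j)$ moves to position $j+\xi_t(j)$, and
$$f_{t+1}(j)=2f_t\big(j-\xi_t(j)\big)+\big(1-\xi_t(j)\big)a_t(j).\tag{7.1}$$
Without its last term, (7.1) sends a nonnegative function with support $[l,r)$ to one with support $[l+\xi_t(l),\,r+\xi_t(r))$.

For the second and third rows, $a_t\equiv0$. The support of $f_t$ is then an interval whose length is a lazy symmetric random walk absorbed at $0$. These rows therefore vanish after an almost surely finite time.

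For the first row, (7.1) holds from $t=0$ with $f_0=0$. Here $a_t$ is a unit mass at $X_t$, where $X_{t+1}=X_t+\xi_t(X_t)$. By induction, the support of $f_t$ is an interval $[X_t,X_t+\ell_t)$, with $\ell_0=0$ and
$$\ell_{t+1}=\begin{cases}1-\xi_t(X_t),&\ell_t=0,\\ \ell_t+\xi_t(X_t+\ell_t)-\xi_t(X_t),&\ell_t\ge1.\end{cases}$$
Thus $(\ell_t)$ has the law of $(|S_{2t}|/2)$, where $S$ is simple random walk.

Let $\sigma_N=\max\{t\le N:\ell_t=0\}$. At the start of an excursion, the only nonzero value of $f$ is $1$. Each later nonzero value is twice a previous one, possibly plus $1$. Hence, if $\ell_N>0$, all nonzero values of $f_N$ lie in $[2^{N-\sigma_N-1},2^{N-\sigma_N})$. Almost surely, therefore,
$$N^{-1}\log_2\Gamma_N(0)=1-\sigma_N/N+o(1).$$

The arcsine law for the last visit to zero [9, §III.4] states that $\mathbb P(\sigma_N\le xN)\to\frac2\pi\arcsin\sqrt x$. This law is symmetric about $1/2$, which gives the first distributional limit.

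Recurrence gives the lower limit $0$. For each $\varepsilon>0$, the arcsine law shows that the event $\{\liminf\sigma_N/N\le\varepsilon\}$ has positive probability. By the Hewitt–Savage law its probability is one. This gives the upper limit $1$.

Finally, let $\alpha=(N,N)$. The endpoints of all the intervals above fluctuate on the scale $\sqrt N$. By Kolmogorov's maximal inequality, with probability tending to one, every nonzero $W_\beta(\alpha)$ with $|\beta|\le2N$ satisfies $|\beta_1-\beta_2|\le N^{2/3}$. On this event, $G(\alpha,\gamma)\ne0$ forces $|\gamma|\le N^{2/3}+1$. By (6.5) and the boundedness of the coefficients,
$$e^{-CN^{2/3}}\,\Gamma_{2N}(\alpha)\le\Phi(\alpha)\le e^{CN^{2/3}}\,\Gamma_{\lfloor2N-N^{2/3}\rfloor-2}(\alpha).$$
After taking $(2N)^{-1}\log_2$, both outer terms converge in distribution to the arcsine law. So does the middle term. ∎

**Example 1.** Multiply all four matrices in Theorem 7.1 by $2^{-1/2}$. The limiting law shifts by $-1/2$, so
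$$\mathbb P\big(\Phi(N,N)<e^{-\sqrt N}\big)\to\tfrac12,\qquad\mathbb P\big(\Phi(N,N)>e^{\sqrt N}\big)\to\tfrac12.$$
At a distant diagonal point, this system is asymptotically as likely to suppress all bounded boundary data as to amplify some of them.

## 8. Conclusion

For independent, identically distributed tuples with compact support in $GL_n(\mathbb C)^m$, an FM system has a nonrandom Lyapunov exponent. This exponent is determined by fractional moments of word sums, and its sign decides almost sure exponential stability in interior sectors. For singular coefficients the exponent need not exist, even in two dimensions and with nonnegative matrices.

Several questions are not settled here. The first is to determine which singular laws admit an exponent; this matters for Roesser models, whose FM coefficients are singular. The second is whether the window in Theorem 6.1(c) can always be replaced by a single site. The third is whether $\lambda$ depends continuously on the law, among laws supported in a fixed compact subset of $GL_n(\mathbb C)^m$. Formula (1.2) gives only upper semicontinuity.

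## References

1. L. Arnold, A formula connecting sample and moment stability of linear stochastic systems, *SIAM J. Appl. Math.* 44 (1984), 793–802.
2. A. Bourget and T. McMillen, Stability of multidimensional linear discrete systems, arXiv:2610.34802.
3. A. Bourget and T. McMillen, Attractivity implies Lyapunov stability for multidimensional Fornasini–Marchesini systems, arXiv:2611.09750.
4. A. Bourget and T. McMillen, Stability classification of multidimensional discrete systems with commuting matrices, arXiv:2612.37962.
5. F. Comets, T. Shiga and N. Yoshida, Directed polymers in a random environment: path localization and strong disorder, *Bernoulli* 9 (2003), 705–723.
6. F. Comets and V. Vargas, Majorizing multiplicative cascades for directed polymers in random media, *ALEA* 2 (2006), 267–277.
7. B. Derrida, M. R. Evans and E. R. Speer, Mean field theory of directed polymers with random complex weights, *Comm. Math. Phys.* 156 (1993), 221–244.
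8. J. Ding and C. K. Smart, Localization near the edge for the Anderson Bernoulli model on the two dimensional lattice, *Invent. Math.* 219 (2020), 467–506.
9. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed., Wiley, 1968.
10. E. Fornasini and G. Marchesini, Doubly-indexed dynamical systems: state-space models and structural properties, *Math. Systems Theory* 12 (1978), 59–72.
11. H. Furstenberg and H. Kesten, Products of random matrices, *Ann. Math. Statist.* 31 (1960), 457–469.
12. H. Furstenberg and Y. Kifer, Random matrix products and measures on projective spaces, *Israel J. Math.* 46 (1983), 12–32.
13. O. Garet, J.-B. Gouéré and R. Marchand, The number of open paths in oriented percolation, *Ann. Probab.* 45 (2017), 4071–4100.
14. L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, 1990.
15. Y. Katznelson and B. Weiss, A simple proof of some ergodic theorems, *Israel J. Math.* 42 (1982), 291–296.
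16. H. Lacoin, New bounds for the free energy of directed polymers in dimension 1+1 and 1+2, *Comm. Math. Phys.* 294 (2010), 471–503.
17. L. Li and L. Zhang, Anderson–Bernoulli localization on the three-dimensional lattice and discrete unique continuation principle, *Duke Math. J.* 171 (2022), 327–415.
18. L. Medina-Espinosa and G. R. Moreno Flores, Directed polymers in complex-valued random environments on the tree, arXiv:2310.02209.
19. L. Wu, R. Yang, P. Shi and X. Su, Stability analysis and stabilization of 2-D switched systems under arbitrary and restricted switchings, *Automatica* 59 (2015), 206–215.
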